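# Optimal learning curves of Hebbian Dense Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucas and Krotov showed that a Hebbian Dense Associative Memory (DenseAM) with activation $z^m$ learns a random code with weight-$m$ parity checks from order $n^{m-1}$ codewords. Thresholding its couplings reduces this to $O(\log n)$. We ask what can be gained by changing the activation instead. We find the exact optimal learning curve, at every polynomial training set size, among all update rules that see the cue only through its overlaps with the examples. With $o(n^{m-1})$ examples, every such update is asymptotically a coin toss. Each further factor of $n$ reveals exactly one more order of the high-temperature expansion of belief propagation, giving infinitely many learning transitions. With a bounded number of heads, polynomially many examples can approach the accuracy of belief propagation and can never exceed it. For a broad class of activations we also find the sharp threshold at which unseen codewords become local minima. In particular, the exponential DenseAM generalizes from $O(n^{m-1}\log n)$ examples without forgetting any of them.

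## 1 Introduction

A DenseAM compares its state with each stored pattern and passes the overlaps through an activation function [1]. For storage, the choice of this function matters enormously. A power $z^p$ stores about $n^{p-1}$ random patterns of length $n$. An exponential can store exponentially many [2], and its update is closely related to softmax attention [3].

Lucas and Krotov [4] recently introduced a setting in which generalization can be studied just as precisely. The examples are random codewords of a low-density parity-check (LDPC) code, and the test is whether the memory recognizes codewords it has never seen. They match the power of the activation to the check weight $m$. They prove that energy barriers form around unseen codewords at $P=\Theta(n^{m-1})$ examples, and that the codewords are exactly the lowest states once $P\gtrsim n^{2m}\log n$. To reach $P=O(\log n)$, they give up the plain Hebbian rule and threshold the couplings.

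Could a better activation have done the work of the threshold? More generally, how much of a code can be learned from overlaps alone? We answer both questions. The exponent $m-1$ is a property of the data. Many activations attain it, and no function of the overlaps improves on it. Beyond this scale the optimal learning curve is an infinite staircase, which we compute exactly.

There are several precedents. Retrieval of unseen patterns has been studied in random-features Hopfield networks [5] and in connection with diffusion models [6]. Exponential memories have been analyzed as learners of archetypes from noisy copies [7], and attention as an in-context denoiser [8]. The closest analogue of our staircase is in kernel regression, where order $n^r$ examples are needed to learn the degree-$r$ part of a target [9, 10]. Those results concern kernel estimators and simple input distributions such as the uniform one. Our lower bounds cover arbitrary nonlinear rules, and the object being learned is the data distribution itself.

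The main text explains the results. Formal statements and proofs are in the appendices.

## 2 Dense Associative Memories and overlap rules

Given examples $\xi^1,\dots,\xi^P\in\{\pm1\}^n$ and an activation $f$, the Hebbian energy is
$$\widehat E(\sigma)=-\frac1P\sum_{\mu=1}^P f\!\left(\frac{\xi^\mu\cdot\sigma}{\sqrt n}\right).\tag{2.1}$$
*Descent* sweeps repeatedly through the bits, in an order independent of the examples, and flips a bit whenever this lowers the energy. Define
$$S_i^\mu=\sum_{j\ne i}\xi_j^\mu\sigma_j,\qquad G(s)=\frac{\sqrt n}{2}\left[f\!\left(\frac{s+1}{\sqrt n}\right)-f\!\left(\frac{s-1}{\sqrt n}\right)\right].$$
The preferred value of bit $i$ is the sign of
$$h_i(\sigma)=\frac1P\sum_\mu \xi_i^\mu\,G(S_i^\mu).\tag{2.2}$$
For $f(z)=e^{bz}$ with $b>0$, this is the sign of the attention output
$$\widehat u_i=\frac{\sum_\mu \xi_i^\mu e^{\beta S_i^\mu}}{\sum_\mu e^{\beta S_i^\mu}}\tag{2.3}$$
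at $\beta=b/\sqrt n$.

An **overlap rule** is any estimate $\widehat c_i\in[-1,1]$ of bit $i$ computed from
$$\mathcal D_i=(\xi_i^\mu,S_i^\mu)_{\mu\le P}.\tag{2.4}$$
Every energy that is a function of the $P$ overlaps gives such a rule, with ties broken by a coin. This includes discontinuous or $n$-dependent activations, as well as deep networks placed on top of the overlaps. The thresholded memory of [4] falls outside this class, since it examines individual $m$-tuples of bits.

For a rule with **$L$ heads**, we split $[n]$ into $L$ consecutive blocks of nearly equal size and replace $S_i^\mu$ by the vector of its $L$ partial sums. The rule may combine the heads in any way.

## 3 LDPC codes

Fix $3\le\Delta<m$. Choose a uniformly random Tanner graph in which each bit lies in $\Delta$ checks, each check contains $m$ bits, and no two checks share two bits. This is the ensemble of [4], conditioned on an event whose probability is bounded away from zero.

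Write $\sigma_w=\prod_{j\in w}\sigma_j$. The code $\mathcal C$ consists of the states with $\sigma_a=1$ for every check $a$. The *dual words* $w\in\mathcal C^\perp$ are the mod 2 sums of checks. A uniform codeword $\xi$ obeys
$$\mathbb E[\xi_w]=\mathbb I[w\in\mathcal C^\perp].\tag{3.1}$$

The examples and a test word $c$ are independent uniform codewords. The memory receives the cue $\sigma_j=c_je_j$, where the $e_j$ are independent signs of mean $\rho$. The *error* of a rule is either the bit error $(1-c_i\widehat c_i)/2$ or the squared error $(c_i-\widehat c_i)^2$. It is averaged over $i$ and over all randomness, including the code. Our results hold for both choices unless one is specified.

Attach a variable $t_j$ to each bit, and write $t^w=\prod_{j\in w}t_j$. Define
$$Z_i=\sum_{w\in\mathcal C^\perp,\ i\notin w}\sigma_wt^w,\qquad N_i=\sum_{w\in\mathcal C^\perp,\ i\in w}\sigma_{w\setminus i}\,t^{w\setminus i},\qquad u_i=\frac{N_i}{Z_i}.\tag{3.2}$$
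By (3.1), $Z_i$ is the mean of $\prod_{j\ne i}(1+t_j\sigma_j\xi_j)$, and $N_i$ is the mean of $\xi_i$ times this product. At $t_j=\tanh\beta$, therefore, $u_i$ is the attention output (2.3) with the entire code stored. At $t_j=\rho$, it is the posterior mean of $c_i$ given the other bits of the cue [11].

The Tanner graph locally resembles a regular tree with root bit $o$. We measure depth by the number of checks crossed. On the tree cut at depth $D$, the ratio (3.2) at the root is a function $u^{(D)}$ computed by belief propagation (BP) [12]:
$$u_j=\tanh\sum_{a\text{ child of }j}\operatorname{artanh}\prod_{k\text{ child of }a}\frac{t_k\sigma_k+u_k}{1+t_k\sigma_ku_k},\tag{3.3}$$
with $u_k=0$ at the leaves. Let $\varepsilon_{\rm BP}$ be the limit as $D\to\infty$ of the smallest error in estimating $c_o$ from the other cue bits of this tree. The BP threshold is the noise level below which $\varepsilon_{\rm BP}=0$.

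The Taylor coefficients of $u^{(D)}$ stabilize as $D$ grows. Setting every $t_j=t$ gives the high-temperature series
$$u(t)=\sum_k\ell_kt^k.\tag{3.4}$$
Each $\ell_k$ is an integer depending on finitely many cue bits. The first nontrivial one is $\ell_{m-1}=J_o(\sigma)$, where
$$J_i(\sigma)=\sum_{a\ni i}\sigma_{a\setminus i}$$
is the local field of the code Hamiltonian $-\sum_a\sigma_a$.

## 4 Learning random codes with other activations

Let $g$ be a standard Gaussian, with tail $\overline\Phi(x)=\mathbb P[g>x]$. The normalized overlap $S_i^\mu/\sqrt n$ is nearly distributed as $g$, and nearly independent of $\xi_i^\mu$. The checks through bit $i$ perturb the joint law by a term of size $n^{-(m-1)/2}$, shaped like the Hermite polynomial $\mathrm{He}_{m-1}$. An activation detects this term with *efficiency*
$$\eta=\frac{\big(\mathbb E f^{(m)}(g)\big)^2}{(m-1)!\;\mathbb E f'(g)^2}\le1.\tag{4.1}$$
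The inequality follows from Gaussian integration by parts and Cauchy–Schwarz.

Appendix B treats a class of activations that includes all polynomials and exponentials with $\mathbb Ef^{(m)}(g)>0$. At $P=A\binom n{m-1}$, the bit error of the update (2.2) tends to
$$\mathbb E\,\overline\Phi\Big(\sqrt{\eta A}\,(s_1+\dots+s_\Delta)\Big),\tag{4.2}$$
where the $s_a$ are independent signs of mean $\rho^{m-1}$. An unseen codeword becomes an exact local minimum at the sharp threshold
$$P_*=\frac{2\ln n}{\eta\Delta^2}\binom n{m-1}.\tag{4.3}$$
After a further constant factor, descent reproduces the bit-flipping decoder of Sipser and Spielman [13] step for step. For even $\Delta$, this last statement requires a small margin to handle ties.

| Activation | $\eta$ | $m=4$ | $m=6$ |
|---|---|---|---|
| $z^m$ | $(m-1)!/(2m-3)!!$ | 0.40 | 0.13 |
| $e^{bz}$ with $b^2=m-1$ | $\left(\frac{m-1}{e}\right)^{m-1}/(m-1)!$ | 0.22 | 0.18 |
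| $\mathrm{He}_m(z)$ | $1$ | 1 | 1 |

The matched power loses a factor exponential in $m$. The exponential loses only a factor of order $\sqrt m$.

The activation has a much larger effect on memorization. For $f=z^m$ and $P=A\binom n{m-1}$, each bit of a *training* example is unstable with limiting probability
$$\overline\Phi\Big(\sqrt\eta\,\big(A^{-1/2}+\Delta A^{1/2}\big)\Big).\tag{4.4}$$
This memory therefore partly forgets its examples on the way to learning the code. For the exponential, and for $z^{m+2},z^{m+4},\dots$, every example remains a local minimum at every polynomial $P$. Generalization here does not require exceeding the storage capacity.

Keeping the examples has a cost. In the exponential memory, changing $O(\sqrt n\log n)$ well-chosen bits of an unseen codeword makes descent return any prescribed training example.

## 5 Discovering belief propagation

We now optimize over all overlap rules with one head. Fix $0<\rho<1$ and an integer $r\ge m-1$. Our main result is that at $P=A\binom nr$, the optimal error converges to the smallest error in estimating $c_o$ from
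$$\ell_1,\ \dots,\ \ell_{r-1},\qquad \sqrt A\,\ell_r+g.\tag{5.1}$$
The memory thus knows the series (3.4) exactly below order $r$, and sees order $r$ through independent Gaussian noise. It gains nothing from higher orders. The lower bound holds even for rules that are told the code. The optimum is attained without knowing the code, by expanding the attention output (2.3) in powers of $\tanh\beta$.

Three consequences follow.

1. If $P=o(n^{m-1})$, the bit error of every overlap rule is at least $1/2-o(1)$. No activation can replace the threshold of [4].
2. At $P=A\binom n{m-1}$, the optimal bit error is (4.2) with $\eta=1$. The Hermite DenseAM is optimal among all one-head rules.
3. The optimal squared error drops strictly at each of the scales
$$P\asymp n^{m-1},\quad n^{2m-3},\quad n^{3m-5},\quad\dots\tag{5.2}$$
At the $D$th scale, the memory begins to use checks at depth $D$.

We also determine how far polynomially many examples can go. For any fixed number of heads, the limiting error is at least $\varepsilon_{\rm BP}$. Conversely, enough heads and a large enough power of $n$ bring it arbitrarily close to $\varepsilon_{\rm BP}$. Arbitrarily accurate one-step retrieval from polynomially many examples is therefore possible exactly when BP succeeds. This limit is statistical, since we place no restriction on computation. With the whole code stored, a single head already computes the exact posterior mean.

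The idea of the proof is that, to any polynomial accuracy, the law of one example's overlap depends on finitely many coefficients of $Z_i$ and $N_i$. These coefficients factor into a local part, which is the series $u_i$, and a global part shared by all bits. The global part has only $O(\log n)$ entropy, so it says almost nothing about the noise near a typical bit.

Noise in the cue is needed for these lower bounds. If $\rho=1$ and $\Delta$ is odd, the spins of every codeword multiply to $1$. A single pair $(\xi_i^\mu,S_i^\mu)$ then reveals $c_i$.

## 6 Outlook

On random parity-check data, the activation controls whether a DenseAM keeps its examples, but it cannot bring the onset of generalization below $n^{m-1}$. The logarithmic sample size of [4] relies on information that the overlaps discard.

Two questions remain open. We do not know whether the one-head staircase descends all the way to $\varepsilon_{\rm BP}$, since our matching construction uses more heads as the desired accuracy increases. Also, our lower bounds concern one update from a cue independent of the training set. They do not exclude schemes that use many updates as adaptive queries to the examples.

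## Appendix A: Properties of random codes

The parameters $m,\Delta,L,\rho$ and the activation are fixed as $n\to\infty$. Constants may depend on them. "With high probability" means with probability $1-o(1)$, and logarithms are natural.

### A.1 Dual words

Let $M=\Delta n/m$ be the number of checks. We use three standard facts about the configuration model [12, 14]:

- The probability of having no double edges or 4-cycles is bounded away from zero.
- The expected number of cycles of any fixed length is bounded.
- For small fixed $\gamma>0$, with high probability every set of $s\le\gamma M$ checks touches at least $(m-5/4)s$ bits.

The next proposition extends the check soundness argument of [4].

**Proposition A.1:** There is a constant $0<\kappa\le1$ such that the following hold with high probability.

(i) For each fixed $D$, all but $o(n)$ bits have a tree as their depth-$D$ neighborhood.

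(ii) Each dual word $w$ is a sum of at most $|w|/\kappa$ checks. The only nonempty dual words of weight at most $m$ are the checks.

(iii) If $U$ is a nonempty union of blocks, then $|w\triangle U|\ge\kappa n$ for all $w\in\mathcal C^\perp$. The only exception is $U=[n]$ with $\Delta$ odd, when $U\in\mathcal C^\perp$.

*Proof.* Part (i) follows from the cycle count. Choose $\gamma<1/(3\Delta L)$ small enough for the expansion property, and let $\mathsf H$ be the binary entropy.

Fix a target set of bits and a set of $xM$ checks. The edges of these checks occupy a uniformly random set of $x\Delta n$ of the $\Delta n$ bit sockets. The checks sum to the target exactly when the number of occupied sockets at each bit has a prescribed parity.

Consider a uniformly random socket set with this size and these parities. At each bit, any $\Delta-1$ occupation indicators determine the last. Subadditivity and concavity of entropy therefore bound the number of such sets by $e^{(\Delta-1)n\mathsf H(x)}$. The expected number of sets of $xM$ checks summing to the target is at most
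$$\binom M{xM}\binom{\Delta n}{x\Delta n}^{-1}e^{(\Delta-1)n\mathsf H(x)}\le(\Delta n+1)\,e^{-(1-\Delta/m)n\mathsf H(x)}.$$
Choose $\kappa<\gamma$ with $\mathsf H(\kappa)<(1-\Delta/m)\mathsf H(\gamma)$. By a union bound, with high probability no set with $\gamma\le x\le1-\gamma$ has its sum within distance $\kappa n$ of a union of blocks, including the empty union.

Every other set of checks has its sum within $\gamma\Delta n$ of either $\emptyset$ or the sum of all checks. The latter is $\emptyset$ for even $\Delta$ and $[n]$ for odd $\Delta$. This proves (iii).

It also shows that a dual word of weight below $\kappa n$ is a sum of $s\le\gamma M$ checks, after complementing the set of checks if necessary. By expansion, these checks cover at least $(m-5/2)s\ge s$ bits exactly once. This number exceeds $m$ when $s\ge3$, and two checks have a sum of weight at least $2m-2$. For $|w|\ge\kappa n$, part (ii) follows from $M<n$. ∎

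From now on we condition on a code with these properties, unless stated otherwise.

**Corollary A.2:** There are at most $C^kn^{k/m}$ dual words of weight $k$. At most $C^kn^{k/m-1}$ of them contain a given bit.

*Proof.* Write the word as a sum of as few checks as possible, and split these into connected components. The sums of the components are disjoint and nonempty, so each has weight at least $m$. There are thus at most $k/m$ components, with total size at most $k/\kappa$. In a graph of bounded degree, a given vertex lies in at most $C_1^s$ connected sets of size $s$. Each component has at most $n$ possible starting checks, and the component through a given bit has at most $\Delta$. ∎

### A.2 Overlaps and locality

**Proposition A.3:** Let $S=\sum_{j\in\Lambda}\sigma_j\xi_j$, where $\xi$ is a uniform codeword. Uniformly in $\sigma$ and $\Lambda\subseteq[n]$, for large $n$,
$$\mathbb P\big[|S|\ge x\sqrt n\big]\le3e^{-x^2/2}\qquad(0\le x\le n^{1/6}).\tag{A.1}$$
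If $|\Lambda|=n-O(1)$, then $\mathbb E\psi(S/\sqrt n)\to\mathbb E\psi(g)$ uniformly in $\sigma$, for each continuous $\psi$ of at most exponential growth.

*Proof.* Since $m\ge4$, Corollary A.2 gives, for $|\beta|\le n^{-1/3}$,
$$\mathbb Ee^{\beta S}=(\cosh\beta)^{|\Lambda|}\sum_{w\in\mathcal C^\perp,\ w\subseteq\Lambda}\sigma_w(\tanh\beta)^{|w|}=(1+o(1))(\cosh\beta)^{|\Lambda|}.$$
The first claim is Chernoff's bound. The second follows from convergence of moment generating functions. ∎

**Proposition A.4:** For each $R$, the terms of degree at most $R$ in $u_i$ are determined by the graph and the cue in a neighborhood $\mathcal B_i$ of bounded depth. In particular, their coefficients are bounded. If $\mathcal B_i$ is a tree, they agree with those of $u^{(D)}$ for all large $D$.

*Proof.* Let $d=\lceil(R+1)/\kappa\rceil$. Each dual word of weight at most $R+1$ is a disjoint union of dual words, each the sum of a connected set of at most $d$ checks.

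To find the coefficient of a monomial with support $\Lambda$, where $|\Lambda|\le R$, set all other variables to zero. Only dual words inside $\Lambda\cup\{i\}$ remain. Divide this set into clusters by linking bits at distance at most $d$. Both $N_i$ and $Z_i$ factor over clusters, and the clusters not containing $i$ cancel in the ratio.

The coefficient therefore vanishes unless there is a single cluster. In that case it is determined by the neighborhood of depth $(R+1)d$. The same argument applies on a tree, where a sum of $s$ checks has weight at least $s$. ∎

## Appendix B: Learning with a fixed activation

Call $f$ *admissible* if it is smooth, obeys $|f^{(k)}(z)|\le B^{k+1}e^{B|z|}$ for some $B$ and all $k,z$, and has $\lambda:=\mathbb Ef^{(m)}(g)>0$. Write $v=\mathbb Ef'(g)^2$.

### B.1 How many examples are needed?

**Theorem B.1:** Let $f$ be admissible.

(a) If $P/\binom n{m-1}\to A\in(0,\infty)$ and $0<\rho\le1$, the bit error of $\operatorname{sign}h_i$ tends to (4.2).

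(b) Suppose $P/P_*\to\alpha\in(0,\infty)$. The probability that $c$ is a local minimum tends to $1$ if $\alpha>1$, and to $0$ if $\alpha<1$.

(c) There is a constant $C_0$ with the following property. Let $C_0n^{m-1}\log n\le P\le n^K$ for a fixed $K$, and start from any state independent of the examples. For odd $\Delta$, with high probability descent in $\widehat E$ makes exactly the same flips as descent in $-\sum_a\sigma_a$. For even $\Delta$, this holds if flips with $|h_i|\le\frac12\lambda n^{-(m-1)/2}$ are refused.

For $\Delta\ge5$, descent in $-\sum_a\sigma_a$ corrects every error of weight below a constant fraction of $n$, with high probability over the code [12, 13]. Part (c) then gives exact retrieval of unseen codewords from a linear number of errors.

*Proof.* Let $X_i=\xi_iG(S_i)$ be the contribution of one example to (2.2).

**Lemma B.2:** Uniformly in $\sigma$ and $i\ne j$,
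$$\mathbb EX_i=n^{-(m-1)/2}\big(\lambda J_i(\sigma)+o(1)\big),\tag{B.1}$$
$$\mathbb EX_i^2\to v,\qquad \mathbb EX_iX_j\to0,\qquad\mathbb E\max_i|X_i|^3=O(1).\tag{B.2}$$
For fixed $K,K'$ and $P\le n^K$, with probability $1-O(n^{-K'})$,
$$\Big|\sum_{\mu\le P}(X_i^\mu-\mathbb EX_i)\Big|\le2\sqrt{K'vP\log n}+n^{o(1)}.\tag{B.3}$$

*Proof.* Put $\zeta_j=\sigma_j\xi_j$ and expand $G(S_i)=\sum_{I\not\ni i}\widehat G_{|I|}\zeta_I$. A centered difference is the average of a derivative over an interval, so
$$\widehat G_k=n^{-k/2}\,\mathbb Ef^{(k+1)}(V_k/\sqrt n).$$
Here $V_k$ is a sum of $n-1-k$ uniform signs and $k+1$ uniform variables on $[-1,1]$, all independent. Hence $|\widehat G_k|\le C^{k+1}n^{-k/2}$ and $\widehat G_{m-1}=n^{-(m-1)/2}(\lambda+o(1))$.

By (3.1), only sets with $I\cup\{i\}\in\mathcal C^\perp$ contribute to $\mathbb EX_i$. The checks contribute $\widehat G_{m-1}J_i(\sigma)$. By Corollary A.2, the remaining words contribute at most
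$$\sum_{k\ge m}C^kn^{(k+1)/m-1-k/2}=o(n^{-(m-1)/2}).$$
This proves (B.1).

The first and third claims of (B.2) follow from Proposition A.3 and the bound $\max_i|X_i|\le Ce^{B|\xi\cdot\sigma|/\sqrt n}$. For the second, replace $S_i$ and $S_j$ by the overlap $S_{ij}$ omitting both bits, at a cost of $O(n^{-1/2})$. By the Leibniz rule, the expansion coefficients of $G(S_{ij})^2$ are also at most $C^{k+1}n^{-k/2}$. Thus
$$\big|\mathbb E\,\xi_i\xi_jG(S_{ij})^2\big|\le\sum_{k\ge m-2}C^kn^{(k+2)/m-1-k/2}=o(1).$$

For (B.3), set $X_i$ to zero when $|S_i|>C\sqrt{n\log n}$. For large $C$, (A.1) shows that no example is affected, with probability $1-O(n^{-K'})$. By Cauchy–Schwarz, the mean of the sum changes by $o(1)$. The truncated variables are bounded by $n^{o(1)}$, and Bernstein's inequality applies. ∎

For (a), note that $c_iJ_i(\sigma)=\sum_{a\ni i}e_{a\setminus i}$ is a sum of $\Delta$ independent signs of mean $\rho^{m-1}$. Condition on $c$ and the noise, and apply Lyapunov's central limit theorem.

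For (b), condition on $\sigma=c$, so that $c_iJ_i=\Delta$. Let $W_i$ be $-c_ih_i$, centered and scaled to unit variance. By Lemma B.2, bit $i$ is unstable exactly when $W_i$ exceeds a level equal to $(1+o(1))\sqrt{2\alpha\ln n}$, uniformly in $i$. It suffices to show that $\max_iW_i/\sqrt{2\ln n}\to1$ in probability.

For a Gaussian vector with the same covariance, this follows from the union bound and Slepian's inequality, because all correlations are $o(1)$. We transfer the conclusion by Lindeberg replacement with a smoothed maximum, as in [15]. The function
$$F(x)=\frac1{\ln n}\ln\sum_ie^{x_i\ln n}$$
is within $1$ of $\max_ix_i$. After composing $F$ with any translate of a fixed smooth step function, the absolute values of the third partial derivatives sum to $O(\log^2n)$. Replace the $P$ summands by Gaussian vectors one at a time. By (B.2), the expectation changes by $O(P^{-1/2}\log^{7/2}n)=o(1)$ in total.

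For (c), descent in the code Hamiltonian makes at most $M$ flips and so evaluates $O(n^2)$ fields. Its trajectory is independent of the examples. Apply (B.3) with $K'=3$ at each step. For large $C_0$, with high probability
$$\big|n^{(m-1)/2}h_i-\lambda J_i\big|<\lambda/4$$
along the entire trajectory. Since $J_i$ is an integer with the parity of $\Delta$, the two descents make the same decisions. ∎

### B.2 Are the examples forgotten?

**Theorem B.3:** Fix $K$ and let $1\le P\le n^K$.

(a) Let $f=e^{bz}$ with $b>0$, or $f=z^p$ with $p-m$ positive and even. With high probability, every example is a strict local minimum.

(b) If $f=z^m$ and $P/\binom n{m-1}\to A\in(0,\infty)$, a given bit of a given example is unstable with limiting probability (4.4).

(c) Let $f=e^{bz}$ with $b>0$. With high probability, for every $\mu$ there is a state within distance $O(\sqrt n\log n)$ of $c$ from which descent ends at $\xi^\mu$.

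*Proof.* At $\sigma=\xi^1$,
$$P\sigma_ih_i=G(n-1)+\sum_{\mu\ge2}\sigma_iX_i^\mu.$$
Apply Lemma B.2 to the sum, conditionally on $\xi^1$. With probability $1-O(n^{-K-2})$, it is at least
$$\lambda(P-1)n^{-(m-1)/2}-C\sqrt{P\log n}-n^{o(1)}\ \ge\ -C'n^{(m-1)/2}\log n,$$
where we minimized over $P$. In (a), $G(n-1)$ is at least of order $n^{(m+1)/2}$, and a union bound over bits and examples finishes the proof. In (b), $G(n-1)\sim mn^{(m-1)/2}$ and $v=m^2(2m-3)!!$, so the central limit theorem gives (4.4).

For (c), flip the first $\lceil C\sqrt n\log n\rceil$ bits of $c$ that disagree with $\xi^\mu$. Consider the path on which each visited bit is then set to its value in $\xi^\mu$. This path has at most $n+1$ distinct states and is independent of the other examples.

By (A.1), with probability $1-n^{-\omega(1)}$, its overlaps with the other examples stay below $\sqrt n\log n$, and its overlap with $\xi^\mu$ stays above $(2C-1)\sqrt n\log n$. If $b(2C-2)>K$, the term $\mu$ then determines the sign of every field (2.2). Descent follows this path, and a union bound covers all $\mu$. ∎

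## Appendix C: Optimal overlap rules

Throughout this appendix, $0<\rho<1$. In the lower bounds, the rule may depend on the code and on $i$. For $L$ heads, we identify the variables $t_j$ within each block. Write $u_i^{\le R}$ for the terms of degree at most $R$.

### C.1 What do polynomially many examples reveal?

**Theorem C.1:**

(a) Fix $L$ and $K$. If $P\le n^K$, every overlap rule with $L$ heads has error at least $\varepsilon_{\rm BP}-o(1)$.

(b) For every $\delta>0$ there are constants $L,K$ and an $L$-head rule with $P=n^K$ whose error is at most $\varepsilon_{\rm BP}+\delta+o(1)$. This rule does not know the code.

*Proof.* Let $\mathsf P_\sigma$ be the law of $(\xi_i,S_i)$ for one example, given the cue. By (3.1), a uniform codeword has density $\sum_{w\in\mathcal C^\perp}\xi_w$ relative to the uniform measure on $\{\pm1\}^n$. Keep only the words of weight at most $R$, together with their complements if $\Delta$ is odd. Let $\widetilde Q$ be the resulting signed measure for $(\xi_i,S_i)$.

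The following lemma uses a second-moment average over cosets, an idea that Bazzi [16] applied to uniformly random cosets.

**Lemma C.2:** For every $K'$ and all sufficiently large fixed $R$,
$$\mathbb E_e\|\mathsf P_\sigma-\widetilde Q\|_1=O(n^{-K'}),$$
uniformly in $i$ and $c$.

*Proof.* For $x\in\{0,1\}$ and $\theta\in\mathbb R^L$, let $\varphi_x(\theta)=\mathbb E_\xi[\xi_i^xe^{\mathrm i\theta\cdot S_i}]$. Write $\theta(j)$ for the angle of the block containing $j$. Then
$$\varphi_x(\theta)=\sum_{\substack{w\in\mathcal C^\perp\\ \mathbb I[i\in w]=x}}\sigma_{w\setminus i}\prod_{j\in w\setminus i}\mathrm i\sin\theta(j)\prod_{j\notin w\cup\{i\}}\cos\theta(j).\tag{C.1}$$
The transform of $\widetilde Q$ is the same sum over the retained words. The pair $(\xi_i,S_i)$ takes at most $2(n+1)^L$ values. By Fourier inversion, it suffices to bound the mean absolute difference of the transforms by an arbitrarily large negative power of $n$, uniformly in $\theta$. Set $\tau=n^{-1/3}$.

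Suppose first that every angle is within $\tau$ of a multiple of $\pi/2$. Let $U$ be the union of the blocks for which this multiple is odd. The term $w$ in (C.1) has modulus at most $\tau^{|w\triangle U|-1}$. If $U=\emptyset$, the discarded words contribute at most
$$\sum_{k>R}C^kn^{k/m}\tau^{k-1}=O(n^{1/3-R/12}).$$
If $U=[n]$ and $\Delta$ is odd, the same bound holds by complementation. For any other $U$, Proposition A.1(iii) bounds the sum of all moduli by $2^n\tau^{\kappa n-1}$.

Now suppose some block has an angle $\vartheta$ farther than $\tau$ from every multiple of $\pi/2$. Each of the polynomially many retained terms has modulus at most $(\cos\tau)^{n/L-2}=e^{-\Omega(n^{1/3})}$.

For the full transform, write $|\varphi_x|^2$ as an average over two independent codewords $\xi,\xi'$, and average over the noise first. Each bit $j\ne i$ of this block with $\xi_j\ne\xi'_j$ contributes a factor of modulus $|\cos2\vartheta+\mathrm i\rho\sin2\vartheta|$. If $d$ is the number of such bits, then
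$$\mathbb E_e|\varphi_x(\theta)|^2\le\mathbb E_{\xi,\xi'}\big(1-(1-\rho^2)\sin^22\vartheta\big)^{d/2}.$$
The coordinatewise product $\xi\xi'$ is a uniform codeword. By (A.1), $d\ge n/(4L)$ except with probability $e^{-\Omega(n^{1/3})}$. The right side is therefore $e^{-\Omega(n^{1/3})}$. ∎

Call the region where every component of $S_i$ has modulus at most $\sqrt n\log n$ the *bulk*. Let $Q$ be the positive part of $\widetilde Q$, restricted to the bulk and normalized. Choose $R$ so that Lemma C.2 holds with $K'=K+1$. By that lemma and (A.1), replacing $\mathcal D_i$ with $P$ independent draws from $Q$ changes the error of any rule by $o(1)$.

Next define the global polynomial
$$Z=\sum_{w\in\mathcal C^\perp}\sigma_wt^w=\sum_{w\in\mathcal C^\perp}e_wt^w.$$
Let $\Gamma$ consist of its coefficients up to degree $R$ in the block variables, together with the sign $e_{[n]}$. Since $Z=Z_i+t_i\sigma_iN_i$,
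$$Z_i=\frac Z{1+t_i\sigma_iu_i},\qquad N_i=\frac{Z\,u_i}{1+t_i\sigma_iu_i}.\tag{C.2}$$

By (C.1), $Q$ depends on the cue only through the coefficients of $Z_i$ and $N_i$ up to degree $R$ and, for odd $\Delta$, the sign $\sigma_{[n]\setminus i}=\sigma_ie_{[n]}$. Hence (C.2) expresses it as a function
$$Q=Q(\Gamma,\sigma_i,u_i^{\le R}).$$

**Lemma C.3:** For all but $o(n)$ bits $i$, the error of every rule is within a uniform $o(1)$ of its error in the following *decoupled experiment*:

- The pair $(c_i,u_i^{\le R})$ has its law on the tree.
- The pair $(\Gamma,\sigma_i)$ is independent of it.
- The data are $P$ independent draws from $Q(\Gamma,\sigma_i,u_i^{\le R})$.

*Proof.* The variable $\Gamma$ is the same for every $i$ and takes $n^{O(1)}$ values. Sort the neighborhoods $\mathcal B_i$ of Proposition A.4 into $O(1)$ families of pairwise disjoint sets. Within a family, the restrictions $e|_{\mathcal B_i}$ are independent, so their mutual informations with $\Gamma$ sum to at most the entropy of $\Gamma$. Thus
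$$\sum_iI(\Gamma;e|_{\mathcal B_i})=O(\log n).$$
By Pinsker's inequality, for all but $o(n)$ bits, $\Gamma$ and $e|_{\mathcal B_i}$ are within $O(n^{-1/4})$ of independent in total variation. Discard also the $o(n)$ bits for which $\mathcal B_i$ is not a tree.

Neither $c_i$ nor $\mathcal D_i$ depends on $e_i$, so we may make $e_i$ a uniform sign without changing the error. This reweights the law by a bounded function of $e_i$, which preserves the approximate independence.

Finally, $c_i$ is a uniform sign independent of $e$. By (3.2), $u_i$ equals $c_i$ times the same series with $\sigma$ replaced by $e$, and this series does not involve $e_i$. So $(c_i,u_i^{\le R})$ has its tree law, and $\sigma_i=c_ie_i$ is now independent of it. ∎

In the decoupled experiment, the data depend on $c_i$ only through $u_i^{\le R}$. This is a function of the non-root cue bits of a finite tree. Part (a) follows.

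For (b), choose $D$ so that the optimal error on the depth-$D$ tree is at most $\varepsilon_{\rm BP}+\delta/2$. Put $r_D=D(m-2)+1$. Induction in (3.3), starting from $u^{(0)}=0$, gives
$$u^{(D)}-u^{(D-1)}=\sum_\pi\sigma_{w(\pi)}t^{w(\pi)}+\text{terms of degree greater than }r_D.\tag{C.3}$$
Here $\pi$ ranges over descending paths of $D$ checks from the root. The set $w(\pi)$ is the sum of these checks with the root removed, and has $r_D$ elements. The inductive step holds because, to lowest order, a change in a child's message is multiplied by $t_k\sigma_k$ for each of its $m-2$ siblings $k$. Consequently, the variables occurring in $u$ up to degree $r_D$ are exactly those of the non-root bits of depth at most $D$.

Let $d$ be the number of those bits, and take $R=2d\ge r_D$ and $P=n^{R+1}$. The rule computes
$$\widehat Z=\frac1P\sum_\mu\prod_{j\ne i}(1+t_j\sigma_j\xi_j^\mu),\qquad\widehat N=\frac1P\sum_\mu\xi_i^\mu\prod_{j\ne i}(1+t_j\sigma_j\xi_j^\mu).\tag{C.4}$$
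In block variables, these are functions of $\mathcal D_i$. Their coefficients of degree $k\le R$ are unbiased estimates of the integer coefficients of $Z_i$ and $N_i$.

By Newton's identities, one example's contribution to such a coefficient is $n^{k/2}$ times a polynomial in $S_i/\sqrt n$ with bounded coefficients. By (A.1), the estimate has variance $O(n^k/P)=o(1)$. Rounding therefore recovers $u_i^{\le R}$ with high probability.

The code ensemble is invariant under permutations of the bits. So, with probability $1-O(1/L)-o(1)$ over the code, $\mathcal B_i$ is a tree whose bits lie in distinct blocks. Here $\mathcal B_i$ may be chosen independently of $L$, since Proposition A.4 uses only part (ii) of Proposition A.1.

On this event, the rule sets every variable that occurs up to degree $r_D$ equal to $t$, and all others to zero. This gives the first $2d+1$ Taylor coefficients of $u^{(D)}(t)$. That function is a ratio of polynomials of degree at most $d$, so these coefficients determine it. Evaluating at $t=\rho$ gives the posterior mean on the depth-$D$ tree. Taking $L$ large proves (b). ∎

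### C.2 The exact learning curve

**Theorem C.4:** Fix an integer $r\ge m-1$, and let $P/\binom nr\to A\in(0,\infty)$. The smallest error of a one-head overlap rule converges to the smallest error $\varepsilon_r(A)$ in estimating $c_o$ from (5.1). This limit is attained by a rule that does not know the code.

*Proof.* Let $\mathcal K_k(S_i)$ be the coefficient of $t^k$ in $\prod_{j\ne i}(1+t\sigma_j\xi_j)$. This is a Krawtchouk polynomial. For fixed $k$, the polynomial $n^{-k/2}\mathcal K_k(z\sqrt n)$ converges coefficientwise to $\mathrm{He}_k(z)/k!$. Put $\overline{\mathcal K}_k=\mathcal K_k/\binom{n-1}k$. On the bulk,
$$\overline{\mathcal K}_k=O(n^{-k/2}\log^kn).\tag{C.5}$$
Write $Z_i=\sum_kz_kt^k$ and $N_i=\sum_ky_kt^k$.

*Lower bound.* Take $R>r$ large, and work in the decoupled experiment. Reveal $\Gamma,\sigma_i,\ell_1,\dots,\ell_{r-1}$ to the rule, and condition on them. The remaining unknown $(c_i,\ell_r,\dots,\ell_R)$ takes finitely many values and has its conditional tree law. All estimates below are uniform in the revealed values.

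Let $\Pi$ be the law of $(\xi_i,S_i)$ when $\xi$ is uniform on $\{\pm1\}^n$, conditioned on $\xi_{[n]}=1$ if $\Delta$ is odd. This law is determined by the revealed values. Averaging each retained word over permutations of the variables $\sigma_j\xi_j$, $j\ne i$, gives
$$\frac{d\widetilde Q}{d\Pi}=\sum_{k\le R}z_k\overline{\mathcal K}_k+\xi_i\sum_{k<R}y_k\overline{\mathcal K}_k.\tag{C.6}$$

The order-$k$ coefficient of $Z$ is $O(n^{k/m})$, and the coefficients of $u_i$ are bounded. By (C.2), $z_k$ and $y_k$ are $O(n^{k/m})$, with $z_0=1$ and $y_0=0$. Hence (C.6) equals $1+O(n^{-1/5})$ on the bulk. Its total integral is $1$, and the region outside the bulk contributes $n^{-\omega(1)}$. The normalization in the definition of $Q$ is therefore negligible.

Let $Q^0$ be the measure obtained by setting $\ell_r=\dots=\ell_R=0$. By (C.2), restoring these coefficients changes $Z_i$ by $Z\cdot O(t^{r+1})$, and changes $N_i$ by $Z\cdot(\ell_rt^r+O(t^{r+1}))$. The series multiplying $Z$ have bounded coefficients. At an order $k>r$, the resulting change in (C.6) is
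$$O\big(n^{(k-r)/m-k/2}\log^kn\big)=o(n^{-r/2}).$$
Thus, uniformly on the bulk,
$$\frac{dQ}{dQ^0}=1+\ell_r\,\xi_i\overline{\mathcal K}_r(S_i)+o(n^{-r/2}).\tag{C.7}$$

We finish with the standard argument for local asymptotic normality [17]. Under $\Pi$, the variable $T=\xi_i\overline{\mathcal K}_r$ has mean zero and variance $1/\binom{n-1}r$. Under $Q^0$, its variance is therefore $(A+o(1))/P$. By (C.5) and the central limit theorem,
$$Y=A^{-1/2}\sum_\mu\big(T^\mu-\mathbb E_{Q^0}T\big)$$
converges to a standard Gaussian under $Q^0$.

The left side of (C.7) has $Q^0$-mean $1$, so we may center both $T$ and the remainder. The sum of the $P$ centered remainders has variance $o(1)$. Expanding the logarithm, the likelihood ratio of the whole data set is
$$\exp\Big(\sqrt A\,\ell_rY-\tfrac12A\ell_r^2+o_{\mathbb P}(1)\Big).$$
Its second moment is $(1+O(1/P))^P=O(1)$. The finitely many likelihood ratios are thus uniformly integrable, and converge jointly to those of the observation $\sqrt A\ell_r+g$.

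The optimal error is
$$\mathbb E_{Q^0}\ \min_{\widehat c}\sum_{(c_i,\ell_r,\dots,\ell_R)}(\text{prior})\times(\text{likelihood ratio})\times(\text{loss of }\widehat c).$$
The minimum is a Lipschitz function of the likelihood ratios, so its expectation converges to the optimal error for the Gaussian observation. Averaging over the revealed values gives $\varepsilon_r(A)$.

*Upper bound.* Use (C.4) with a single variable $t$. Then $\widehat N/\widehat Z=\sum_k\widehat\ell_kt^k$ is the attention output (2.3) at $t=\tanh\beta$. Condition on the cue. For $k\le r$, the variance bound following (C.4) shows that the coefficient errors $\widehat z_k-z_k$ and $\widehat y_k-y_k$ are $O_{\mathbb P}(n^{(k-r)/2})$. In particular, the order-$k$ coefficient of $1/\widehat Z$ is $O_{\mathbb P}(n^{k/m})$. Now
$$\frac{\widehat N}{\widehat Z}-u_i=\frac{(\widehat N-N_i)-u_i(\widehat Z-Z_i)}{\widehat Z}.$$
Since $1/m<1/2$ and $u_i$ has no constant term, its coefficients $\ell_k$ satisfy
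$$\widehat\ell_k-\ell_k=\widehat y_k-y_k+o_{\mathbb P}\big(n^{(k-r)/2}\big)\qquad(k\le r).$$
Rounding recovers $\ell_k$ for all $k<r$, with high probability.

At order $r$, Proposition A.3 gives $\mathbb E\mathcal K_r^2\sim n^r/r!$, and Corollary A.2 gives $y_r^2=o(n^r)$. By Lyapunov's theorem, $\sqrt A(\widehat\ell_r-\ell_r)$ converges to a standard Gaussian, uniformly in the cue. For bits with tree neighborhoods, we have therefore reproduced the observation (5.1) in the limit. Applying its optimal decision rule, which is continuous almost everywhere, achieves $\varepsilon_r(A)$. ∎

### C.3 Infinitely many transitions

Let $\varepsilon_r$ be the smallest error in estimating $c_o$ from $\ell_1,\dots,\ell_r$.

**Corollary C.5:** For one-head rules, the following hold.

(a) If $P=o(n^{m-1})$, the optimal bit error tends to $1/2$. If $n^r\ll P\ll n^{r+1}$ with $r\ge m-1$, the optimal error tends to $\varepsilon_r$.

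(b) For the bit error, $\varepsilon_{m-1}(A)$ equals (4.2) with $\eta=1$.

(c) For the squared error, $\varepsilon_{r_D}<\varepsilon_{r_D-1}$ for every $D\ge1$, where $r_D=D(m-2)+1$.

*Proof.* The optimal error is nonincreasing in $P$. Also, $\varepsilon_r(A)$ tends to $\varepsilon_{r-1}$ as $A\to0$ and to $\varepsilon_r$ as $A\to\infty$. Since $\ell_k=0$ for $k<m-1$, this proves (a).

For (b), write $\ell_{m-1}=c_o(s_1+\dots+s_\Delta)$. For every $x>0$, the sum is at least as likely to equal $x$ as $-x$. The sign of $\sqrt A\ell_{m-1}+g$ is therefore an optimal estimate, and its error is as stated.

For (c), let $u_+$ be the series for the all-plus cue. Let $\mathcal E_D$ be the event that all checks down to depth $D$ are satisfied when the root spin of the cue is set to $+1$. This event has positive probability. On it, (3.2) gives $u^{(D)}=u_+^{(D)}$.

On $\mathcal E_{D-1}$, the sign $\sigma_{w(\pi)}$ in (C.3) is the value of the last check of $\pi$. So the order-$r_D$ coefficients of $u$ and $u_+$ then agree exactly when $\mathcal E_D$ holds. By induction,
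$$\mathcal E_{D-1}=\{u=u_+\text{ below order }r_D\},\qquad\mathcal E_D=\{u=u_+\text{ through order }r_D\}.$$

The posterior mean of $c_o$ given $\mathcal E_D$ is $u_+^{(D)}(\rho)$. By (3.3), it is strictly increasing in $D$ for $0<\rho<1$. Hence, on the event $\mathcal E_D$, observing $\ell_{r_D}$ changes the posterior mean. The decrease in optimal squared error equals the mean square of that change, which is positive. ∎
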